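\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\A}{\mathcal{A}}

\title{Control Lyapunov-Barrier Function Based Safe Stabilization of Stochastic Nonlinear Affine Systems with Sharp Input Requirements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zheng and Zhu asserted that a stochastic control Lyapunov-barrier function (CLBF) yields safety with probability one together with asymptotic stability in probability. The safety assertion fails, and we determine how much input is needed to restore it. We assume that the CLBF is negative on a bounded set and satisfies a growth condition at the target. Near the boundary of this set, the input must either match the noise or be able to steer the state back. Given $N\le\infty$ input levels $s_1\le s_2\le\cdots$ with $\sum 1/s_k$ below a constant, we construct a Zeno-free, event-triggered, sample-and-hold controller. It stabilizes safely with probability at least $1-e^{-N}$, and its peak input exceeds $s_k$ with probability at most $e^{-k}$. If the noise can carry the initial state to the unsafe region, no adapted input meets these bounds once the sum exceeds another constant. In that case, almost sure safe stabilization at finite expected convex cost $\Phi$ is possible exactly when $\int_1^\infty s^{-2}\log^+\Phi(s)\,ds<\infty$. For a class of noisy integrator chains of relative degree $r$, the exact test raises the integrand to the power $r$. The results are applied to a wheeled mobile robot.
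\end{abstract}

\section{Introduction}\label{sec1}

A control Lyapunov-barrier function (CLBF) encodes stability and safety in one inequality. It was introduced for deterministic systems by Romdlony and Jayawardhana \cite{RJ} and used in model predictive control (MPC) by Wu et al.\ \cite{Wu}. Zheng and Zhu \cite{ZZ} extended it to It\^o systems. Their Theorem~1 states that any input keeping the generator of a stochastic CLBF negative gives almost sure safety and asymptotic stability in probability. They leave safety between sampling instants open. Their proof adapts Theorem~3 of Clark \cite{Clark}, which So, Clark and Fan \cite{SCF} later disproved. Example~\ref{ex1} below shows that the CLBF statement fails as well.

Several valid guarantees are known. Supermartingale arguments bound the risk, as in Prajna et al.\ \cite{PJP} and, jointly with stability, in Meng and Liu \cite{ML}. Xue \cite{Xue} gives necessary and sufficient reach-avoid certificates for a given uniformly elliptic diffusion. The work closest to ours is that of So et al.\ \cite{SCF} and of Nishimura and Hoshino \cite{NH}. Both obtain almost sure safety from reciprocal barriers, with feedback that is updated continuously and in general diverges at the boundary. The former also determine which scalar power-law drifts are safe, and the latter study an exponential barrier condition suited to bounded inputs. Almost sure state constraints in optimal control are treated in \cite{LL,DE}. For sampled inputs, there are results on event-triggered safety of deterministic systems \cite{TOCA} and on high-probability stabilization of stochastic ones \cite{Sun}. We know of no earlier criterion for the input needed by almost sure safe stabilization that covers all adapted inputs and is attained in sample-and-hold form.

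Our approach rests on one scaling. An input of size $s$ lowers the risk by a fixed factor across a safety margin of width about $1/s$, and it cannot do much better. Input levels $s_1,s_2,\dots$ therefore consume a margin of about $\sum1/s_k$. The upper estimate extends to nonholonomic systems if we follow a fixed path and use the speed along it as the control.

The contributions are the following. The first three concern a CLBF with a bounded negative set that satisfies Assumptions~\ref{as1} and~\ref{as2}. These assumptions are additional to those of \cite[Theorem~1]{ZZ}. The second assumption covers matched noise and bracket-generating inputs, and it cannot be dropped.
\begin{itemize}
\item Almost sure safety at all times, almost sure convergence and asymptotic stability in probability are obtained with a Zeno-free sample-and-hold controller. The input may leave its nominal constraint set, but only for a finite expected time (Theorem~\ref{th1}).
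\item When the noise can reach the unsafe region, the trade-off between risk and peak input is determined up to constants (Theorem~\ref{th1}). Under a hard input bound $B$, the least risk is $e^{-\Theta(B)}$ as $B\to\infty$. Neither bounded inputs nor a fixed minimum sampling period allow almost sure safety (Corollary~\ref{co1}).
\item In the same setting, an integral test decides exactly which convex input costs can be kept finite (Theorem~\ref{th2}).
\item For integrator chains of any relative degree, with bounded coefficients and noise that is nondegenerate on the way to an obstacle, we find the corresponding exact test (Theorem~\ref{th3}).
\end{itemize}

The integral in Theorem~\ref{th2} appears in the work of Scheutzow and von Weizs\"acker \cite{SvW}, where it decides which convex moments of a logarithmic derivative force quasi-invariance of a measure. Our lower bound quantifies the change of measure behind the Stroock--Varadhan support theorem \cite{SV}. The design uses supermartingale stability arguments \cite{Kushner}, Lyapunov-based triggering \cite{Tabuada}, the exponential barrier inequality of \cite{NH}, and a finite family of local controls in the spirit of patchy feedback \cite{AB}.

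Section~\ref{sec2} gives the definitions and the lower bound. The controller is designed in Section~\ref{sec3}, and the main theorems are proved in Section~\ref{sec4}. Section~\ref{sec5} treats the robot of \cite{ZZ}.

\section{Stochastic Control Lyapunov-Barrier Function and Its Limits}\label{sec2}

We study the system
\begin{equation}\label{sys}
dx=\bigl(f(x)+g(x)u\bigr)dt+\sigma(x)\,dW,\qquad x\in\R^n,\quad u\in\R^m .
\end{equation}
Here $f,g,\sigma$ are locally Lipschitz, $x_0$ is deterministic, and $W$ is a Brownian motion for a filtration $(\mathcal F_t)$ satisfying the usual conditions. An \emph{input} is a progressively measurable process with locally integrable paths. Solutions are considered up to explosion. Some coordinates may be angles, in which case the data are periodic in them and boundedness refers to the other coordinates.

The unsafe region $D$ is open, and $G=\R^n\setminus\overline D$. The nominal input set $U$ is compact and convex and contains $0$. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|u\|_\infty=\operatorname{ess\,sup}_t|u_t|$, and $e^{-\infty}=0$. For $W_c\in C^2$, put $L_hW_c=(\nabla W_c)^Th$ and
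\[
\LL W_c(x,u)=L_fW_c(x)+L_gW_c(x)u+\tfrac12\operatorname{tr}\bigl(\sigma^T\nabla^2W_c\,\sigma\bigr)(x).
\]

\begin{definition}\label{def1}
Let $W_c\in C^2$, suppose that $S=\{W_c<0\}$ is nonempty and bounded, and let $\A$ be the set of minimizers of $W_c$. We call $W_c$ a \emph{stochastic CLBF} if $W_c>0$ on $D$ and
\[
\min_{u\in U}\LL W_c(x,u)<0\qquad\text{for all }x\in\overline S\setminus\A .
\]
We write $b=-\min W_c>0$ and $V_c=W_c+b$.
\end{definition}

This is Definition~3 of \cite{ZZ}, with $S$ bounded, the decrease required only on $\overline S$, and the origin replaced by a target set $\A$. Note that $S\subseteq G$. The decrease condition alone does not give safety.

\begin{example}\label{ex1}
Let $dx=(u-x)dt+x\,dW$, $U=[-1,1]$, $D=(2,3)$ and $W_c=x^2-1$. The input $u\equiv0$ gives $\LL W_c=-x^2$, so the hypotheses of \cite[Theorem~1]{ZZ} hold. Yet for $0<x_0<1$ the solution $x_t=x_0e^{W_t-3t/2}$ enters $D$ with probability $(x_0/2)^3$.
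\end{example}

\begin{definition}\label{def2}
For $h\in\{g,\sigma\}$, an \emph{$h$-path} is a solution $y:[0,1]\to\R^n$ of $y'(\ell)=h(y(\ell))v(\ell)$, where $v$ is a step function. The \emph{recoverable set} $R$ consists of the starting points of $g$-paths that stay in $G$ and end in $S$. A point is \emph{exposed} if some $\sigma$-path starting there ends in $D$.
\end{definition}

The set $R$ is open and contains $S$. A point is exposed, for instance, if it is joined to $D$ by a curve along which $\sigma\sigma^T$ is invertible.

\begin{assumption}\label{as1}
There is $\Lambda>0$ such that $|\LL W_c(x,0)|+|L_\sigma W_c(x)|\le\Lambda V_c(x)$ on $\overline S$.
\end{assumption}

\begin{assumption}\label{as2}
There are a compact set $K\subseteq R$ and $\mu>0$ such that $|L_\sigma W_c|^2\le\mu|L_gW_c|$ on $S\setminus K$.
\end{assumption}

Assumption~\ref{as1} holds if $\A=\{0\}$, $f(0)=0$, $\sigma(0)=0$ and $V_c\ge c_1|x|^2$ with $c_1>0$. The last inequality holds for the CLBFs constructed in \cite{ZZ}. Assumption~\ref{as2} holds in each of the following cases.
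\begin{enumerate}
\item[(A)] The noise is matched: $\sigma=g\Sigma$ with $\Sigma$ bounded on $S$. Take $K=\varnothing$.
\item[(B)] $L_gW_c\ne0$ on $\partial S$. Take for $K$ the set $S$ minus a small open neighborhood of $\partial S$.
\item[(C)] $G$ is connected and contains $\overline S$, and the columns of $g$ are smooth and, with their iterated Lie brackets, span $\R^n$ at each point of $G$. By the Chow--Rashevskii theorem, any two points of $G$ are then joined by a $g$-path in $G$. So $R=G$, and $K=\overline S$ works for every $\sigma$.
\end{enumerate}

\begin{remark}\label{rem1}
Assumption~\ref{as2} is necessary in a natural class. Let $g$ be constant, $\A=\{0\}$, $\R^n\setminus D$ bounded, and $\sigma\sigma^T$ invertible off the origin, with no angular coordinates. If Assumption~\ref{as2} fails, then $\operatorname{rank}g<n$ by (A). Choose $\zeta$ with $\zeta^Tg=0$ and $x_0\in S$ with $\zeta^Tx_0>0$. For large $\beta$ we have $\LL e^{\beta\zeta^Tx}\ge1$ on the compact set $\{x\notin D:\zeta^Tx\ge\zeta^Tx_0/2\}$, whatever the input. Under an almost surely safe input, Dynkin's formula would show that $\zeta^Tx_t$ reaches $\zeta^Tx_0/2$ in finite mean time and that $e^{\beta\zeta^Tx_0/2}\ge e^{\beta\zeta^Tx_0}$. So no input is almost surely safe from $x_0$.
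\end{remark}

We now bound the input from below. This needs no CLBF. The first lemma will also be used in the design.

\begin{lemma}\label{lem1}
Let $y$ be an $h$-path generated by $v$ with $|v|\le\bar v$. Let $L$ be a Lipschitz constant of $h$ on the closed $\rho$-neighborhood of the path, and put $\bar\delta=\frac\rho2e^{-L\bar v}$. Let $\ell_t\in[0,1]$ be nondecreasing and absolutely continuous with $\ell_0=0$, and let $x_t$ be continuous with
\[
x_t=y(0)+\int_0^th(x_\tau)v(\ell_\tau)\,d\ell_\tau+\delta_t,\qquad\delta_0=0 .
\]
If $|\delta_t|\le\bar\delta$ on $[0,t']$, then $|x_t-y(\ell_t)|\le\rho/2$ on $[0,t']$.
\end{lemma}

\begin{proof}
Until $d_t=|x_t-y(\ell_t)|$ reaches $\rho$, we have $d_t\le\bar\delta+L\bar v\int_0^td_\tau\,d\ell_\tau$. Gronwall's inequality gives $d_t\le\bar\delta e^{L\bar v}=\rho/2$, so $\rho$ is not reached.
\end{proof}

A \emph{profile} of length $N\in\{1,2,\dots,\infty\}$ is a sequence $1\le s_1\le s_2\le\cdots$ of $N$ real numbers. For a horizon $T>0$, consider the condition
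\begin{equation}\label{tail}
P\Bigl\{\int_0^T(|u_t|-s_k)^+dt>e^{-k}\Bigr\}\le e^{-k}\qquad\text{for every index }k .
\end{equation}
It holds, in particular, if $P\{\|u\|_\infty>s_k\}\le e^{-k}$ for every $k$.

\begin{lemma}\label{lem2}
Assume \eqref{tail}, and let $12\le k_0\le k_1\le N$ with $k_1$ finite. Divide $[0,t^*]\subseteq[0,T]$ into consecutive deterministic intervals $I_{k_0},\dots,I_{k_1}$. Let $w$ be progressively measurable with $\int_{I_k}|w_t|^2dt\le\frac12$ for each $k$. Let $Q$ be the Girsanov measure under which $\widetilde W_t=W_t-\int_0^tw\,d\tau$ is a Brownian motion on $[0,t^*]$. Then
\begin{equation}\label{good}
Q\Bigl\{\int_{I_k}(|u_t|-s_k)^+dt\le e^{-k}\ \text{ for }k_0\le k\le k_1\Bigr\}\ge\tfrac34,
\end{equation}
and $P(\Omega')\ge e^{-k_1/2}Q(\Omega')^2$ for every $\Omega'\in\mathcal F_{t^*}$.
\end{lemma}

\begin{proof}
Let $t$ be the right endpoint of $I_k$. The square of the density of $Q$ on $\mathcal F_t$ is a stochastic exponential multiplied by $\exp\int_0^t|w|^2d\tau\le e^{k/2}$. By the Cauchy--Schwarz inequality, $Q(\Omega')^2\le e^{k/2}P(\Omega')$ for $\Omega'\in\mathcal F_t$. This gives the last claim. It also shows that the $k$th inequality in \eqref{good} fails with $Q$-probability at most $e^{-k/4}$, and $\sum_{k\ge12}e^{-k/4}<\frac14$.
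\end{proof}

\begin{proposition}\label{pro1}
Let $x_0$ be exposed and $T>0$. There is a constant $C$, independent of the profile and the input, with the following property. If an input satisfies \eqref{tail} and the state enters $D$ during $[0,T]$ with probability at most $e^{-N}$, then $\sum_k1/s_k\le C$.
\end{proposition}

\begin{proof}
Take a $\sigma$-path $y$ from $x_0$ to $D$, generated by $v$ with $|v|\le\bar v$, where $\bar v\ge1$. Choose $\rho>0$ so that the closed $\rho$-ball about $y(1)$ lies in $D$. Let $L$ bound $|f|$, $|g|$, $|\sigma|$ and the Lipschitz constant of $\sigma$ on the closed $\rho$-neighborhood of the path, and let $\bar\delta$ be as in Lemma~\ref{lem1}. Choose $\epsilon\in(0,T]$ and $k_0\ge12$ with
\[
6L\epsilon\le\bar\delta,\qquad16L^2\epsilon\le\bar\delta^2,\qquad\sum_{k\ge k_0}e^{-k}\le\epsilon .
\]
Put $C=k_0+2\bar v^2/\epsilon$, and suppose that $\sum_k1/s_k>C$.

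Starting at time $0$, lay out consecutive intervals $I_{k_0},I_{k_0+1},\dots$ with
\begin{equation}\label{intervals}
|I_k|=\frac{\epsilon^2}{2\bar v^2s_k^2}.
\end{equation}
Let $\ell_0=0$ and $\dot\ell=s_k/\epsilon$ on $I_k$. Then $\ell$ gains $\epsilon/(2\bar v^2s_k)$ on $I_k$. Since $\sum_{k\ge k_0}1/s_k>2\bar v^2/\epsilon$, it reaches $1$ at a time $t^*$ in some interval $I_{k_1}$ with $k_1\le N$. Cut this interval at $t^*$. As $\dot\ell\ge1/\epsilon$, we have $t^*\le\epsilon$.

Apply Lemma~\ref{lem2} to $w_t=\dot\ell_tv(\ell_t)$. Under $Q$ the state has the form in Lemma~\ref{lem1}, with $h=\sigma$ and
\[
\delta_t=\int_0^t(f+gu)\,d\tau+\int_0^t\sigma\,d\widetilde W .
\]
Let $t'$ be the earlier of $t^*$ and the first time at which $|x_t-y(\ell_t)|=\rho$. On the event in \eqref{good},
\[
\int_0^{t^*}|u_t|\,dt\le\epsilon\ell_{t^*}+\sum_{k\ge k_0}e^{-k}\le2\epsilon,
\]
so the first term of $\delta_t$ has norm at most $3L\epsilon\le\bar\delta/2$ on $[0,t']$. By Doob's inequality, the second exceeds $\bar\delta/2$ there with $Q$-probability at most $4L^2\epsilon/\bar\delta^2\le\frac14$.

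By Lemma~\ref{lem1}, with $Q$-probability at least $\frac12$ we have $t'=t^*$ and $x_{t^*}\in D$. Hence $P\{x_{t^*}\in D\}\ge\frac14e^{-k_1/2}>e^{-k_1}\ge e^{-N}$, a contradiction.
\end{proof}

\section{Design of the Event-Triggered Controller}\label{sec3}

Let $W_c$ be a stochastic CLBF satisfying Assumptions~\ref{as1} and~\ref{as2}. Let $X_0\subseteq R$ be a compact neighborhood of $\A$, and enlarge $K$ so that $X_0\subseteq K$. The controller monitors the state continuously and holds the input constant between events. It alternates between a nominal MPC and two kinds of recovery.

\subsection{Steering Paths and Input Levels}

Each $\xi\in K$ starts a $g$-path that stays in $G$ and ends in $S$. By continuous dependence, the same step function works on a closed ball about $\xi$. A finite cover gives a Borel map $\xi\mapsto v_\xi$ with finitely many values, say with $|v_\xi|\le\bar v$. Its paths $y_\xi$ lie in a compact subset of $G$ and end in a compact subset of $S$. Hence there are $\rho>0$, $\eta\in(0,b/3)$ and a compact set $K_1\subseteq G$ such that, for all $\xi\in K$:
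\begin{itemize}
\item the closed $\rho$-neighborhood of $y_\xi$ lies in $K_1$;
\item $W_c\le-3\eta$ on the closed $\rho$-ball about $y_\xi(1)$.
\end{itemize}
Let $L$ bound $|f|$, $|\sigma|$ and the Lipschitz constant of $g$ on $K_1$, and put $\bar\delta=\frac\rho2e^{-L\bar v}$. Choose $\nu>0$ with
\begin{equation}\label{nu}
\nu\ge\frac{4L}{\bar\delta}+\frac{10L^2}{\bar\delta^2},\qquad e^{\Lambda/\nu}(b-3\eta)\le b-2\eta .
\end{equation}
Define
\begin{gather*}
M=\max_{u\in U}|u|+\frac{\mu}{2\eta}+\nu\bar v,\qquad p=\frac{b-2\eta}{b-\eta},\qquad\bar n=1+\frac{2p}{1-p},\\
a=1+\log\bar n,\qquad c=\frac1{2aM}.
\end{gather*}
None of these constants depends on a profile. Given a profile with $\sum_k1/s_k\le c$, set
\[
\kappa_k=\frac{s_k}{M},\qquad z_0=0,\qquad z_k=\sum_{j\le k}\frac a{\kappa_j}.
\]
Then $z_k\le\frac12$ and $\kappa_k\ge1$ for all $k$.

\subsection{Nominal Model Predictive Control}\label{sec32}

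On $\overline S$ put
\[
\gamma(x)=\tfrac12\min\Bigl\{\Lambda V_c(x),\ -\min_{u\in U}\LL W_c(x,u)\Bigr\}.
\]
This function is continuous, vanishes on $\A$, and is positive elsewhere. Take any horizon $n_p$ and any continuous predicted cost $\mathcal J$, such as the quadratic state and input cost in \cite{ZZ}. Consider
\begin{equation}\label{mpc}
\min_{u_0,\dots,u_{n_p-1}\in U}\mathcal J(x;u_0,\dots,u_{n_p-1})\quad\text{subject to}\quad-\Lambda V_c(x)\le\LL W_c(x,u_0)\le-2\gamma(x).
\end{equation}
This problem is always feasible. If $\LL W_c(x,0)\le-2\gamma(x)$, then $u_0=0$ is allowed by Assumption~\ref{as1}. Otherwise, convexity of $U$ gives $u_0$ with $\LL W_c(x,u_0)=-2\gamma(x)\ge-\Lambda V_c(x)$. The constraint has compact graph, so there is a Borel choice $\phi(x)$ of an optimal first move.

A \emph{nominal phase} starts in $\{W_c\le-2\eta\}$ and ends when $W_c=-\eta$. If it starts in $\A$, the input is $0$. The state then stays in $\A$, because $e^{-\Lambda t}V_c(x_t)$ is a nonnegative supermartingale starting at $0$. Otherwise, each update sets $u=\phi(x)$, and this value is held as long as
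\begin{equation}\label{trig}
-2\Lambda V_c(x_t)<\LL W_c(x_t,u)<-\gamma(x_t).
\end{equation}

\subsection{Recovery Phases}

Each recovery phase monitors a scalar process $Z$ that starts at $0$. The phase is at \emph{level} $k$ from the first time $Z=z_{k-1}$ until the first time $Z=z_k$. Every change of level triggers an update.

A \emph{guard phase} starts at a point outside $K$ with $W_c=-\eta$. It ends when $W_c=-2\eta$ or the state enters $K$. It uses $Z=1+W_c/\eta$. At level $k$, each update sets
\[
u=\phi(x)-\frac{\mu\kappa_k}{2\eta}\,\frac{L_gW_c(x)^T}{|L_gW_c(x)|},
\]
where the last term is omitted if $L_gW_c(x)=0$. By Assumption~\ref{as2}, the function
\[
H_k(x,u)=\LL W_c(x,u)+\frac{\kappa_k}{2\eta}|L_\sigma W_c(x)|^2
\]
is at most $-2\gamma(x)$ at the update. The input is held as long as $H_k(x_t,u)<-\gamma(x_t)$.

A \emph{steering phase} starts at a time $t_0$ at a point $\xi\in K$. It runs a clock $\ell$ from $0$, with $\dot\ell=\nu\kappa_k$ at level $k$, and ends when $\ell=1$. It uses
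\begin{equation}\label{steer}
u_t=\dot\ell_t\,v_\xi(\ell_t),\qquad\delta_t=x_t-\xi-\int_{t_0}^tg(x_\tau)u_\tau\,d\tau,\qquad Z_t=\frac{2|\delta_t|^2}{\bar\delta^2}-\ell_t .
\end{equation}
Since $Z\le\frac12$ and $\ell\le1$, we have $|\delta_t|\le\bar\delta$. By Lemma~\ref{lem1}, the state stays in $K_1$, and a completed steering phase ends in $\{W_c\le-3\eta\}$. The term $-\ell_t$ lets the controller act directly on the drift of $Z$, even when the noise points in unactuated directions.

\begin{algo}\label{alg}
Let $x_0\in X_0$.
\begin{enumerate}
\item At time $0$ and at the end of each phase, start a nominal phase if $W_c(x)\le-2\eta$. Otherwise, start a steering phase if $x\in K$ and a guard phase if $x\notin K$.
\item If $N<\infty$ and $Z$ reaches $z_N$ in a recovery phase, abort and apply $u=0$ from then on.
\end{enumerate}
\end{algo}

A guard phase can only follow a nominal phase, so it does start on $\{W_c=-\eta\}$. At most two recovery phases separate consecutive nominal phases. We have $|u|\le M\kappa_k=s_k$ at level $k$, and $|u|\le M\le s_1$ outside recovery phases.

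\section{Safe Stabilization with Sharp Input Requirements}\label{sec4}

\subsection{Nonlinear Affine Systems}

\begin{proposition}\label{pro2}
Almost surely, Algorithm~\ref{alg} has finitely many phases, each recovery phase is finite, and every bounded time interval contains finitely many updates. Moreover, for a constant $C_1$ and every index $k$,
\begin{align}
P\{Z\text{ reaches }z_k\text{ in some recovery phase}\}&\le e^{-k},\label{lev}\\
E[\text{total time at level }k]&\le C_1e^{-k}.\label{time}
\end{align}
\end{proposition}

\begin{proof}
\emph{a. Updates within a nominal phase or a single level.} In a steering phase there are finitely many, because $v_\xi$ is a step function. In the other two cases, suppose that update times $t_j$ increase to a finite limit. The coefficients of \eqref{sys} are bounded up to that time, so almost surely $x_{t_j}$ converges to some $x_*$.

In a guard phase $W_c(x_*)\ge-2\eta$, so $x_*\notin\A$. In a nominal phase started outside $\A$, \eqref{trig} and Assumption~\ref{as1} show that $\log V_c(x_t)$ has drift in $[-2\Lambda-\Lambda^2/2,\,0]$ and diffusion coefficient of norm at most $\Lambda$. It cannot tend to $-\infty$ in finite time, so $\A$ is not reached and again $x_*\notin\A$.

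Between $t_j$ and $t_{j+1}$ the input is fixed, and one of the functions $\LL W_c+\gamma$, $\LL W_c+2\Lambda V_c$, $H_k+\gamma$ changes by at least $\gamma(x_{t_j})$. Since $\gamma(x_{t_j})\to\gamma(x_*)>0$, this contradicts their uniform continuity on compact sets of pairs $(x,u)$.

\emph{b. One recovery phase.} Write $dZ=\alpha_t\,dt+\beta_t\,dW$. We claim that at level $k$
\begin{equation}\label{expo}
\alpha_t+\tfrac12\kappa_k|\beta_t|^2\le0 .
\end{equation}
In a guard phase the left side equals $H_k/\eta\le0$. In a steering phase $d\delta=f\,dt+\sigma\,dW$, so It\^o's formula gives
\[
\alpha_t\le\frac{4L}{\bar\delta}+\frac{2L^2}{\bar\delta^2}-\nu\kappa_k,\qquad|\beta_t|^2\le\frac{16L^2}{\bar\delta^2}.
\]
Now \eqref{expo} follows from \eqref{nu} and $\kappa_k\ge1$.

Thus $\exp(\kappa_k(Z-z_{k-1}))$ is a nonnegative supermartingale during level $k$, starting at $1$. Given the past, this level ends at $z_k$ with probability at most $e^{-a}$. So the phase reaches $z_k$ with conditional probability at most $e^{-ak}$, and it almost surely visits finitely many levels.

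A steering phase lasts at most $1/\nu$. In a guard phase $\LL W_c\le-\gamma_0$, where $\gamma_0>0$ is a lower bound for $\gamma$ on $\{-2\eta\le W_c\le-\eta/2\}$. By Dynkin's formula, each of its levels has conditional mean duration at most $2\eta/\gamma_0$.

\emph{c. The number of phases.} During a nominal phase $V_c$ is a nonnegative supermartingale with initial value at most $b-2\eta$. The phase ends only if $V_c$ reaches $b-\eta$, which has conditional probability at most $p$. So the expected number of completed nominal phases is at most $p/(1-p)$, and that of recovery phases is at most $\bar n$.

Summing over phases bounds the left side of \eqref{lev} by $\bar ne^{-ak}\le e^{-k}$. It bounds the left side of \eqref{time} by $\bar ne^{-(k-1)}\max\{1/\nu,\,2\eta/\gamma_0\}$.
\end{proof}

We can now state the replacement for \cite[Theorem~1]{ZZ}. Almost sure safety is the case $N=\infty$.

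\begin{theorem}\label{th1}
Let $W_c$ be a stochastic CLBF satisfying Assumptions~\ref{as1} and~\ref{as2}, and let $X_0\subseteq R$ be a compact neighborhood of $\A$. There is $c>0$ such that, for every profile of length $N\le\infty$ with
\[
\sum_k\frac1{s_k}\le c,
\]
Algorithm~\ref{alg} has the following properties for all $x_0\in X_0$.
\begin{enumerate}
\item[(a)] With probability at least $1-e^{-N}$, the state stays in a fixed compact subset of $G$ for all $t\ge0$ and converges to $\A$.
\item[(b)] $P\{\|u\|_\infty>s_k\}\le e^{-k}$ for every $k$. If $N<\infty$, then $\|u\|_\infty\le s_N$.
\item[(c)] $\A$ is asymptotically stable in probability.
\item[(d)] Almost surely there are finitely many updates in each bounded time interval. The total time during which $u_t\notin U$ has finite mean.
\item[(e)] If $N=\infty$ and $\min_{u\in U}\LL W_c\le-2\lambda V_c$ on $\overline S$ with $0<\lambda\le\Lambda/2$, then $EV_c(x_t)\le C_2e^{-\lambda t}V_c(x_0)$ for a constant $C_2$.
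\end{enumerate}
Conversely, for each exposed $x_0$ there is $C<\infty$ such that, whenever $\sum_k1/s_k>C$, no input both avoids $D$ with probability at least $1-e^{-N}$ and satisfies $P\{\|u\|_\infty>s_k\}\le e^{-k}$ for all $k$.
\end{theorem}

\begin{proof}
The converse follows from Proposition~\ref{pro1}. Parts (b) and (d) follow from Proposition~\ref{pro2}, since $|u|\le s_k$ at level $k$ and $u\in U$ outside recovery phases.

For (a), the algorithm aborts with probability at most $e^{-N}$ by \eqref{lev}. If it does not abort, the state stays in $K_1\cup\{W_c\le-\eta/2\}$, and the last phase is an infinite nominal phase. In each nominal phase, $V_c(x_t)+\int\gamma(x_\tau)\,d\tau$ is a nonnegative supermartingale. So in an infinite one, almost surely $V_c(x_t)$ converges and $\gamma(x_t)$ is integrable in time. Since $\gamma$ is continuous and positive off $\A$, the limit is $0$.

For (c), let $W_c(x_0)\le-2\eta$ and $0<\varepsilon\le b-\eta$. During the first nominal phase, $V_c$ reaches $\varepsilon$ with probability at most $V_c(x_0)/\varepsilon$. Otherwise this phase never ends, $V_c$ stays below $\varepsilon$, and the state converges to $\A$.

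For (e), we have $\LL W_c\le-\gamma\le-\lambda V_c$ in nominal and guard phases. Let $Y_t=e^{\lambda t}V_c(x_t)$ in these phases, and freeze $Y$ during each steering phase. A steering phase starts with $V_c\ge b-2\eta$, lasts at most $1/\nu$, and ends with $V_c\le b-3\eta$. By \eqref{nu}, the jump of $Y$ at its end is nonpositive. By localization and Fatou's lemma, $EY_t\le V_c(x_0)$. Finally, $e^{\lambda t}V_c(x_t)\le C_2Y_t$ with $C_2=1+e^{\lambda/\nu}\max_{K_1}V_c/(b-2\eta)$.
\end{proof}

\begin{corollary}\label{co1}
Under the hypotheses of Theorem~\ref{th1}, let $x_0\in X_0$ be exposed and $B\ge\max\{1,1/c\}$.
\begin{enumerate}
\item[(a)] Every input with $\|u\|_\infty\le B$ leads into $D$ with probability at least $e^{-CB-1}$. Algorithm~\ref{alg} can respect this bound and stabilize safely with probability at least $1-e^{1-cB}$.
\item[(b)] Every controller that holds a deterministic first input for a fixed positive time leads into $D$ with positive probability.
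\end{enumerate}
\end{corollary}

\begin{proof}
For (a), take $s_k\equiv B$, first with $N=\lfloor CB\rfloor+1$ and then with $N=\lfloor cB\rfloor$. For (b), apply Proposition~\ref{pro1} on the first holding interval with a constant profile of infinite length.
\end{proof}

So when $N=\infty$, neither the excursions outside $U$ nor the lack of a minimum sampling period can be avoided. We next decide exactly which costs can be kept finite. A \emph{cost} is a convex function $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$ and $\Phi\not\equiv0$. Both $\Phi(s)$ and $\Phi(s)/s$ are then nondecreasing.

\begin{theorem}\label{th2}
Under the hypotheses of Theorem~\ref{th1}, let $x_0\in X_0$ be exposed and let $\Phi$ be a cost. The following are equivalent.
\begin{enumerate}
\item[(i)] For some $T>0$, some input almost surely avoids $D$ on $[0,T]$ and has $E\int_0^T\Phi(|u_t|)\,dt<\infty$.
\item[(ii)] For some infinite profile with $\sum_k1/s_k\le c$, Algorithm~\ref{alg} satisfies
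\[
E\,\Phi(\|u\|_\infty)+E\int_0^\infty\Phi(|u_t|)\mathbf 1_{\{u_t\notin U\}}\,dt<\infty .
\]
\item[(iii)] $\displaystyle\int_1^\infty\frac{\log^+\Phi(s)}{s^2}\,ds<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
For a profile, let $\mathcal N(s)=\#\{k:s_k\le s\}$, so that $\sum_k1/s_k=\int_1^\infty\mathcal N(s)s^{-2}ds$. Theorem~\ref{th1} shows that (ii) implies (i).

Assume (i), and let $J\ge1$ bound the expected cost. If $\Phi(s)/s$ is bounded, then (iii) holds. Otherwise put
\begin{equation}\label{sk}
s_k=\inf\{s\ge1:\Phi(s)\ge Je^{2k}s\}.
\end{equation}
Then $(|u|-s_k)^+\le e^{-2k}\Phi(|u|)/J$, so Markov's inequality gives \eqref{tail}. By Proposition~\ref{pro1}, $\sum_k1/s_k<\infty$. It follows from \eqref{sk} that
\begin{equation}\label{count}
\log^+\Phi(s)\le2\mathcal N(s)+2+\log(Js),\qquad s\ge1,
\end{equation}
and this gives (iii).

Assume (iii). For $B\ge1$, let $s_k$ be the larger of $B$ and $\max\{s:\Phi(s)\le e^{k/2}\}$. If $s_k<s$, then $s>B$ and $k<2\log\Phi(s)$. Therefore
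\[
\sum_k\frac1{s_k}\le2\int_B^\infty\frac{\log^+\Phi(s)}{s^2}\,ds\le c
\]
for large $B$. Also $\Phi(s_k)\le\Phi(B)+e^{k/2}$. By Theorem~\ref{th1}(b) and \eqref{time}, the sum in (ii) is at most $(e+C_1)\sum_k\Phi(s_k)e^{-k}<\infty$.
\end{proof}

For example, a cost growing like $\exp(s/\log^2s)$ is compatible with almost sure safe stabilization. A cost growing like $\exp(s/\log s)$ is incompatible with almost sure safety, even on an arbitrarily short horizon.

\subsection{Systems with High Relative Degree}

If the obstacle constrains a position and the noise enters only through a force, then no safe point is exposed, and the threshold changes. Let $x=(q,\dot q,\dots,q^{(r-1)})$ with $q\in\R^m$ and $r\ge1$, and consider
\begin{equation}\label{chain}
dq^{(r-1)}=\bigl(F(x)+u\bigr)dt+\Sigma(x)\,dW,\qquad D=\{x:q\in D_0\}.
\end{equation}
Here $F$ and $\Sigma$ are locally Lipschitz and bounded in norm by some $L>0$, the set $D_0$ is open, and $G_0=\R^m\setminus\overline{D_0}$ is connected.

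\begin{theorem}\label{th3}
Suppose that \eqref{chain} has a stochastic CLBF with $\A=\{0\}$ satisfying Assumption~\ref{as1}. Let $x_0$ have position $q_0\in G_0$. Suppose that, for some $q_*\in D_0$ and $\rho>0$, the matrix $\Sigma\Sigma^T$ is uniformly positive definite on the states whose position is within $\rho$ of the segment $[q_0,q_*]$. For a cost $\Phi$, the following are equivalent.
\begin{enumerate}
\item[(i)] For some $T>0$, some input almost surely avoids $D$ on $[0,T]$ and has $E\int_0^T\Phi(|u_t|)\,dt<\infty$.
\item[(ii)] Some Zeno-free sample-and-hold controller makes the origin asymptotically stable in probability and, from $x_0$, gives almost sure safety for all time, almost sure convergence, and $E\,\Phi(\|u\|_\infty)<\infty$.
\item[(iii)] $\displaystyle\int_1^\infty\Bigl(\frac{\log^+\Phi(s)}{s^2}\Bigr)^rds<\infty$.
\end{enumerate}
In particular, the cost $\exp(s^\vartheta)-1$ with $\vartheta\ge1$ can be kept finite exactly when $\vartheta<2-1/r$.
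\end{theorem}

\begin{proof}
Clearly (ii) implies (i). Step a shows that (i) implies (iii), and steps b--d show that (iii) implies (ii).

\emph{a. Necessity.} We may assume that $\Phi(s)/s$ is unbounded. Define $s_k$ by \eqref{sk}, so that \eqref{tail} and \eqref{count} hold and $s_k\to\infty$. Shrink $\rho$ so that the closed $\rho$-ball about $q_*$ lies in $D_0$. Put $v(x)=\Sigma^T(\Sigma\Sigma^T)^{-1}(q_*-q_0)$, and let $\bar v\ge1$ bound $|v|$ on the states in the hypothesis.

Take a small $\epsilon>0$, an index $k_0\ge12$ with $\sum_{k\ge k_0}e^{-k}\le\epsilon$, and the intervals \eqref{intervals}. Let $\ell$ solve $\ell^{(r)}=s_k/\epsilon$ on $I_k$ with zero initial data. Suppose that $\ell$ reaches $1$ at a time $t^*$ in one of these intervals. Then $t^*\le(r!\,\epsilon)^{1/r}\le\min\{1,T\}$.

Apply Lemma~\ref{lem2} with $w_t=\ell^{(r)}_tv(x_t)$ until $d_t=|q_t-q_0-\ell_t(q_*-q_0)|$ reaches $\rho$, and with $w_t=0$ afterwards. Up to that time, on the event in \eqref{good}, integrating \eqref{chain} $r$ times gives
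\[
d_t\le(r|x_0|+L)t^*+2\epsilon+\sup_{t'\le t^*}\Bigl|\int_0^{t'}\Sigma\,d\widetilde W\Bigr|,\qquad t\le t^*.
\]
By Doob's inequality, if $\epsilon$ is small enough, then with $Q$-probability at least $\frac12$ this event occurs and the right side is less than $\rho$. So $P\{q_{t^*}\in D_0\}>0$, contrary to (i). Fix such an $\epsilon$. We have shown that $\ell<1$ on every $I_k$.

Let $\mathcal N_i$ count the indices $k\ge k_0$ with $2^{i-1}<s_k\le2^i$. Their intervals are consecutive, and at all later times they contribute at least
\[
\frac{2^{i-1}}{\epsilon\,r!}\Bigl(\frac{\epsilon^2\mathcal N_i}{2\bar v^24^i}\Bigr)^r
\]
to $\ell$. Hence the sequence $2^{-i(2-1/r)}\mathcal N_i$ is $r$-summable. Since $\mathcal N(2^i)\le k_0+\sum_{j\le i}\mathcal N_j$, Young's convolution inequality shows that $2^{-i(2-1/r)}\mathcal N(2^i)$ is also $r$-summable. So $\int_1^\infty(\mathcal N(s)/s^2)^rds<\infty$, and \eqref{count} gives (iii).

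\emph{b. Corrections and references.} Any state of the deterministic chain $q^{(r)}=u$ can be steered to $0$ in unit time by an input with $r$ equal steps that depends linearly on the state. By duality, this is because a polynomial of degree less than $r$ with zero mean on $r$ disjoint intervals vanishes. By scaling, there is $C_0\ge1$ with the following property. A state with $|q^{(j)}|\le s\Delta^{r-j}$ for $j<r$ is steered to $0$ in time $\Delta$ by a step input, called its \emph{correction}, along which
\begin{equation}\label{corr}
|q^{(j)}|\le C_0s\Delta^{r-j},\qquad0\le j\le r .
\end{equation}

Use the nominal phases of Section~\ref{sec32} with $\eta=b/4$. It remains to design recovery phases from the compact set $\{x_0\}\cup\{W_c=-\eta\}$ to $\{W_c\le-2\eta\}$. Since $G_0$ is open and connected, each starting state $\xi$ is joined to the zero state in unit time by a smooth trajectory of the deterministic chain with position in $G_0$. Approximate its input by a step function and add a correction for the terminal error. The same step function, with adjusted correction, works near $\xi$. By compactness, we obtain a Borel family of reference trajectories with uniformly bounded step inputs $u^{\rm ref}$ and with positions at distance at least $2\rho_0>0$ from $D_0$. Extend them by zero after time $1$.

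\emph{c. The recovery phase.} Put $C_3=\sup|u^{\rm ref}|+8C_0$ and $\beta=8mL^2$. For a large integer $i_0$, let
\[
\Delta_{i_0}=2^{-3i_0/2},\qquad\Delta_i=2^{-3i/2}+\beta4^{-i}\log^+\Phi(C_32^{i+1})\quad(i>i_0).
\]
By (iii) and monotonicity of $\Phi$, for large $i_0$ we have
\begin{equation}\label{margin}
4C_0\sum_{i\ge i_0}2^i\Delta_i^r\le\rho_0,\qquad\Delta_i\le\tfrac12,\qquad2^{i_0}\ge2L .
\end{equation}

Divide the phase into rounds of length $1$, each beginning at level $i_0$. At level $i$, divide time into slots of length $\Delta_i$. In each slot, monitor the disturbance $\delta=\int(F\,dt+\Sigma\,dW)$ accumulated since the slot began, which is known from the state and the input. If $|\delta|$ reaches $2^i\Delta_i$, end the slot and move to level $i+1$. A slot also ends when its round ends.

At the end of a slot, the response of the chain to that slot's disturbance satisfies $|q^{(j)}|\le2^i\Delta_i^{r-j}$ for $j<r$. Cancel it by a correction of duration $\Delta_i$. The applied input is $u^{\rm ref}$ plus all running corrections. The phase ends after the first round with no change of level, and unfinished corrections are then discarded.

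By linearity, the deviation from the reference is the sum of the contributions of the slots. Each contribution lasts at most $2\Delta_i\le1$, and its state and correction input obey \eqref{corr} with $s=2^i$ and $\Delta=\Delta_i$. At any time at most two rounds contribute, each with at most two slots per level. By \eqref{margin}, the position stays within $\rho_0$ of the reference, so it is safe. Also $|u|\le C_32^i$ as long as no level above $i$ has occurred. When the phase ends, at most two slots still contribute, both of level $i_0$. So $|x|\le2rC_02^{-i_0/2}$, which gives $W_c\le-2\eta$ for large $i_0$.

\emph{d. Probabilities.} Apply the exponential martingale inequality to each coordinate of $\int\Sigma\,dW$. It shows that a slot of level $i$ raises the level with conditional probability at most $2m\exp(-4^i\Delta_i/\beta)$. So a round passes beyond level $i$ with conditional probability at most
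\[
\pi_i=4m\,2^{3i/2}\exp(-4^i\Delta_i/\beta).
\]
Since $\pi_i\to0$, each round almost surely has finitely many slots. For large $i_0$ we have $\pi_{i_0}\le\frac12$, so a phase has at most two rounds on average.

The arguments for nominal phases in Proposition~\ref{pro2} and Theorem~\ref{th1} use only Assumption~\ref{as1}. They now give Zeno-freeness, convergence, stability, and a finite expected total number $\bar n_1$ of rounds. Take $i_0$ so large that $C_32^{i_0}$ also bounds the nominal inputs. Then
\[
E\,\Phi(\|u\|_\infty)\le\Phi(C_32^{i_0+1})+\bar n_1\sum_{i>i_0}\pi_i\Phi(C_32^{i+1}).
\]
The $i$th term of the series is at most $4m\,2^{3i/2}\exp(-2^{i/2}/\beta)$, so the series converges.
\end{proof}

\section{Application to Wheeled Mobile Robots}\label{sec5}

The robot of \cite{ZZ} has state $(x_1,x_2,\theta)$, with $\theta$ an angle, and $f=0$. With $\varrho=(x_1^2+x_2^2)^{1/2}$, its coefficients are
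\[
g=\begin{bmatrix}\cos\theta&0\\ \sin\theta&0\\0&1\end{bmatrix},\qquad
\sigma=\operatorname{diag}\bigl(0.3\min\{1,\varrho/5\},\ 0.3\min\{1,\varrho/5\},\ 0.6\bigr).
\]
The input set is $U=[-10,10]\times[-\pi/2,\pi/2]$. The obstacles are discs with centers $(30,25)$, $(50,50)$, $(68,30)$, $(80,60)$ and radii $5$, $5$, $7.5$, $7.5$. The lateral noise is not matched by the input.

Let $\xi=x_1\cos\theta+x_2\sin\theta$ and $\zeta=x_2\cos\theta-x_1\sin\theta$. The control Lyapunov function found in \cite{ZZ} is $V=10\varrho^2-\xi^2=9\xi^2+10\zeta^2$. We take $W_c=V-200$. Then $\A=\{\varrho=0\}$ and $\overline S\subseteq\{\varrho<5\}\subseteq G$, and on $\overline S$
\[
\LL W_c=18\xi u_1-2\xi\zeta u_2+0.0684\varrho^2+0.36(\xi^2-\zeta^2).
\]
The input $u=(-\xi,0)\in U$ gives $\LL W_c\le-0.029V$, so $W_c$ is a stochastic CLBF. Assumption~\ref{as1} holds because $\LL W_c(\cdot,0)$ and $L_\sigma W_c$ are $O(\varrho^2)$. The columns of $g$ and their bracket span $\R^3$, and $G$ is connected. So case (C) gives Assumption~\ref{as2} and $R=G$. Since $\sigma$ is invertible for $\varrho>0$, every state with $\varrho>0$ is exposed.

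Consequently, from every initial state in $G$, a suitable instance of Algorithm~\ref{alg} almost surely avoids all four obstacles at all times and brings the position to the origin. By Theorem~\ref{th1}(e), $E\varrho_t^2=O(e^{-0.014t})$. If the initial position is not the origin, then every controller confined to $U$, including the MPC of \cite{ZZ}, has positive collision probability. In that case almost sure safety is compatible with finite moments of all orders for the peak input, but with no finite exponential moment.

\section{Conclusion}

Under Assumptions~\ref{as1} and~\ref{as2}, a stochastic CLBF gives almost sure safe stabilization by a Zeno-free sample-and-hold controller, with safety between samples, provided the input may leave its nominal set for a finite expected time. From exposed states, the sum $\sum1/s_k$ governs the trade-off between input and risk, and a logarithmic integral decides exactly which convex costs can be kept finite. The constants $c$ and $C$ in Theorem~\ref{th1} are not matched. Finding their optimal values, and extending Theorem~\ref{th3} beyond integrator chains, remain open.

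\end{document}
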